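# Learning Networks of Multivariate Hawkes Processes: The Exact Observation Time

Claude

*Autonomous unpublished manuscript*

## Abstract

How long must a network of $m$ Hawkes processes be observed before the parents of a given node can be identified? Existing answers are worst-case orders of magnitude, governed by the weakest edge. This paper determines the time to first order, node by node, for networks with unknown signed kernels and nonlinear links. The answer is $(\log m)/\kappa(i)$. Here $\kappa(i)$ is the largest *shared information* of a set containing $i$ and its parents, and the shared information of a set is the least directed information crossing a partition of it, per additional block.

In every hyperfinite network (for example a planar, lattice or modular one), a polynomial-time algorithm that fits no model succeeds after this time. No estimator succeeds before it, even one that is given the whole network up to its labels. Both statements hold outside an arbitrarily small fraction of the nodes. We also find the exact threshold for randomly wired networks. In particular, the directed information of an edge does not determine when the edge can be learned.

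## 1 Introduction

Spike trains, trades, earthquakes and online posts are recorded as streams of events. A basic task is to decide, from one recording, which streams drive which.

Directed information graphs (DIGs) [1] define this causal structure without a model, and Hawkes processes [2] are the standard model. Etesami, Kiyavash, Zhang and Singhal [3] connected the two. They showed that the DIG of a linear Hawkes network is the support of its excitation matrix, and they proposed learning that support from second-order statistics. Their motivation was that directed information is costly to estimate, in data and in computation, and that knowing the model should reduce the cost.

Later work gave guarantees. Penalized estimators were analyzed in [4, 5]. Mossel and Sridhar [6] recover the undirected graph of a sparse non-stationary network from a recording of polylogarithmic length. Linkerhägner et al. [7] prove that time of order $\log m$ is necessary and sufficient for exact recovery of sparse, weakly coupled linear networks with a known exponential kernel. Their lower bound grows as the inverse square of the smallest edge weight.

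These results describe the hardest network in a class. They do not say how long a *given* network must be observed, whether directed information sets that time, or how much of it is saved by knowing the model. We address these three questions.

### 1.1 Summary of Results and Organization

We give an algorithm that uses only binned data and empirical entropies and variances. In any bounded-degree network satisfying a standard contraction condition, it finds the parents of almost every node $i$ once $T$ exceeds $(\log m)/\kappa_s(i)$. Here $\kappa_s$ is $\kappa$ restricted to sets of at most $s$ nodes (Theorem 1).

We then prove that this is optimal. For every hyperfinite sequence of networks the threshold of node $i$ is exactly $(\log m)/\kappa(i)$, even for an estimator that knows all kernels, all links and the unlabeled graph (Theorem 2). To first order, therefore, knowledge of the model saves no observation time. The same algorithm is optimal for random lifts of a fixed network (Theorem 3).

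Two consequences run against the worst-case picture. An arbitrarily weak edge on a short cycle of strong edges can be learned in a time set by the strong edges. Also, dense modules can be learned faster than sparse ones.

The results are asymptotic in $m$ and count correctly recovered parent sets. They do not concern recovery with no error at all, which is the problem studied in [6, 7].

Shared information comes from the secret-key problem of Csiszár and Narayan [8], and we take its name from [9]. Chan et al. [10, 11] developed its combinatorics and used it for clustering. Parts (c) and (d) of our Lemma 1 are their facts, restated for rates. For two-node modules our threshold is the one known from database alignment [12, 13]. The formula in Theorem 3 has the multiple-access form known from support recovery with independent designs [14]. Layered thresholds of a similar kind occur for planted subgraphs [15]. To our knowledge, shared information has not previously been identified as the limit of structure learning.

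Section 2 fixes the model and Section 3 defines the information measures. Section 4 presents the algorithm and the theorems, and Section 5 gives examples. Section 6 concludes, and Section 7 contains the proofs.

## 2 Preliminary Definitions

We write $[m]=\{1,\dots,m\}$ and $N_U=(N_i)_{i\in U}$. Logarithms are natural. $H$ denotes entropy, $I(\cdot\,;\cdot)$ mutual information and $\mathrm{KL}$ relative entropy. A partition $\mathcal P$ has $|\mathcal P|$ blocks, and $\mathcal P|_U$ is its restriction to $U$. We use
$$\ell(x,y)=x\log(x/y)-x+y,\qquad (\sqrt x-\sqrt y)^2\le \ell(x,y)\le (x-y)^2/y .$$
If $\xi'=\mathbb E[\xi\mid\mathcal G]$ and $\zeta$ is $\mathcal G$-measurable, then
$$\mathbb E\ell(\xi,\zeta)=\mathbb E\ell(\xi,\xi')+\mathbb E\ell(\xi',\zeta).\tag{1}$$

### 2.1 Multivariate Hawkes Processes

A network consists of point processes $N_1,\dots,N_m$ with intensities
$$\lambda_i(t)=\varphi_i\Big(\sum_j\int\gamma_{i,j}(t-u)\,dN_j(u)\Big),$$
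where the kernels $\gamma_{i,j}$ are real-valued and vanish on $(-\infty,0]$. The linear model has $\gamma_{i,j}\ge0$ and $\varphi_i(x)=v_i+\max(x,0)$.

The *parents* of $i$ are $\mathrm{Pa}(i)=\{j\ne i:\gamma_{i,j}\not\equiv0\}$, and its *family* is $F_i=\{i\}\cup\mathrm{Pa}(i)$. Self-excitation is allowed but is not counted as an edge. Graph distances ignore directions.

**Assumption 1.** For a constant $K\ge2$ that does not depend on $m$:

- **(a)** Every node has at most $K$ parents and at most $K$ children.
- **(b)** Each $\varphi_i$ is 1-Lipschitz, with $\varphi_i\ge1/K$ and $\varphi_i(0)\le K$. There are weights $w_i\in[1,K]$ such that $\sum_j\|\gamma_{i,j}\|_1w_j\le(1-1/K)w_i$ for all $i$.
- **(c)** Each kernel has total variation at most $K$, and $|\gamma_{i,j}(t)|\le K(1+t)^{-1-1/K}$ for $t>0$.
- **(d)** Each edge has $\|\gamma_{i,j}\|_1\ge1/K$. Moreover $|\varphi_i(x)-\varphi_i(y)|\ge e^{-K(1+|x|+|y|)}|x-y|$ for all $x,y$. If all kernels into $i$ are nonnegative, this is required only for $x,y\ge0$.

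We call such networks *admissible*. Every stable linear network with positive baselines and the exponential kernels of [3] is admissible for some $K$. The class also allows power-law kernels, and inhibition through sigmoid or softplus links with a positive floor. Condition (b) is a uniform form of the usual spectral radius condition. With inhibition, stationarity itself is undecidable in general [16].

We observe the stationary version on $(0,T]$. As in [17, Theorem 7], it is built from independent unit Poisson measures $Z_i$ on $\mathbb R\times\mathbb R_+$, which we call the *noise*. Node $i$ fires at $t$ when $Z_i$ has a point $(t,z)$ with $z\le\lambda_i(t)$.

### 2.2 The Learning Problem

An estimator outputs a set of nodes for every node. It *solves* $i$ if its output at $i$ equals $\mathrm{Pa}(i)$. Throughout,
$$T=\frac{\log m}{a}$$
for a fixed $a>0$.

For lower bounds we allow *informed estimators*. An informed estimator knows the network, including its graph, kernels and links. It receives the $m$ trajectories under a uniformly random relabeling $\pi$, independent of the noise. It solves $i$ if its output at label $\pi(i)$ is $\pi(\mathrm{Pa}(i))$. A bound for informed estimators applies, on that one network, to every method that treats labels symmetrically.

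## 3 Two Notions of Strength for a Causal Link

### 3.1 Directed Information

For $i\in U$, let $\lambda_i^{U,t}$ be the conditional expectation of $\lambda_i(0)$ given $N_U$ on $(-t,0)$, and put $\lambda_i^U=\lambda_i^{U,\infty}$. The rate of the causally conditioned directed information from $j$ to $i$ is
$$I(j\to i)=\mathbb E\,\ell\big(\lambda_i(0),\lambda_i^{[m]\setminus\{j\}}\big).$$
It vanishes if $j\notin\mathrm{Pa}(i)$. The next result is a uniform, nonlinear version of [3, Proposition 1].

**Proposition 1.** There is $\iota=\iota(K)>0$ such that every edge $j\to i$ of an admissible network satisfies
$$I(j\to i)\ge\iota,\qquad \mathbb E\big(\lambda_i(0)-\lambda_i^{[m]\setminus\{j\}}\big)^2\ge\iota .$$
The bound $\|\gamma_{i,j}\|_1\ge1/K$ is needed only for the edge in question.

**Proof:** See Section 7.2. $\square$

### 3.2 Shared Information

For a partition $\mathcal P$ of $U\subseteq[m]$, the directed information *crossing* $\mathcal P$ is
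$$D(\mathcal P)=\sum_{B\in\mathcal P}\sum_{i\in B}\mathbb E\,\ell(\lambda_i^U,\lambda_i^B).\tag{2}$$
This is the total flow into each block from the other blocks.

Let $R_T(U)$ be the relative entropy of $N_U$ on $(0,T]$ with respect to independent unit Poisson processes. The likelihood formula and the innovation theorem [18] give
$$R_T(U)=\sum_{i\in U}\int_0^T\mathbb E\,\ell(\lambda_i^{U,t},1)\,dt.\tag{3}$$
By martingale convergence, the moment bound of Lemma 2 below, and (1),
$$D(\mathcal P)=\lim_{T\to\infty}\frac1T\Big(R_T(U)-\sum_{B}R_T(B)\Big)=\lim_{T\to\infty}\frac1T\,\mathrm{KL}\Big(P_{N_U}\,\Big\|\prod_BP_{N_B}\Big),\tag{4}$$
where the laws are taken on $(0,T]$.

**Definition 1.** The *shared information* of $U$ is
$$\mathrm{SI}(U)=\min_{|\mathcal P|\ge2}\frac{D(\mathcal P)}{|\mathcal P|-1},$$
where $\mathcal P$ ranges over partitions of $U$. For singletons, $\mathrm{SI}=\infty$. We set
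$$\kappa_s(i)=\max\{\mathrm{SI}(U):U\supseteq F_i,\ |U|\le s\},\qquad\kappa(i)=\kappa_m(i).$$
We always take $s\ge K+1$.

To see why this ratio matters, consider assembling an imitation of $U$ around a given node from $p$ unrelated pieces of the network. There are about $m^{p-1}$ ways to do so. Each looks like $U$ with probability at most about $e^{-TD(\mathcal P)}$. Imitations therefore disappear once $T\cdot\mathrm{SI}(U)>\log m$.

We say that a partition *splits* a set if no block contains that set.

**Lemma 1.**

- **(a)** If $\mathcal R$ refines $\mathcal P$, then $D(\mathcal R)=D(\mathcal P)+\sum_{B\in\mathcal P}D(\mathcal R|_B)$. Restriction to a subset does not increase $D$.
- **(b)** If $\mathcal P$ partitions $U$, and $k$ nodes $i$ have $F_i\subseteq U$ split by $\mathcal P$, then $D(\mathcal P)\ge\iota k$.
- **(c)** For $b>0$, every set has a partition $\mathcal R$ with $D(\mathcal R)\le b(|\mathcal R|-1)$ whose blocks all have $\mathrm{SI}\ge b$.
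- **(d)** If $U$ and $U'$ intersect and both have $\mathrm{SI}\ge b$, then $\mathrm{SI}(U\cup U')\ge b$.

**Proof:** See Section 7.3. $\square$

By (b), $\kappa_s(i)\ge\iota/K$ for every node.

## 4 Learning the Causal Structure

### 4.1 Estimation and Algorithm

Cut time into *bins* of width $\Delta$, and group the bins into $n=T/L$ *windows* of length $L$. Let $X_j$ be the array of bits recording which bins contain an event of $N_j$. For a partition $\mathcal P$ of $U$, put
$$\widehat D(\mathcal P)=\frac1L\Big(\sum_{B\in\mathcal P}\widehat H(B)-\widehat H(U)\Big),\tag{5}$$
where $\widehat H(B)$ is the entropy of the empirical distribution of the $n$ windows of $X_B$.

For $S\ni i$, let $V(i\mid S)$ be the expected conditional variance of the last bit of $X_i$ in a window, given the bits of $X_S$ in the earlier bins of that window. Let $\widehat V(i\mid S)$ be the same quantity under the empirical distribution.

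**Algorithm 1** (tuning constants $s,\eta,\Delta,L,M,\iota$).

1. Keep each set $U$ with $2\le|U|\le s$ such that $\widehat D(\mathcal P)\ge(a+\eta/2)(|\mathcal P|-1)$ for all partitions $\mathcal P$ of $U$.
2. While some node lies in more than $2M$ kept sets, draw one of those sets uniformly at random and discard every kept set that meets it.
3. Let $A_i$ be the union of $\{i\}$ and the remaining sets that contain $i$.
4. For $j\in A_i\setminus\{i\}$, draw $j\to i$ if $\widehat V(i\mid A_i\setminus\{j\})-\widehat V(i\mid A_i)>\iota\Delta^2/2$.

Step 1 finds the nodes that belong together. Step 2, in the manner of randomized vertex cover, limits the damage done by the few nodes with atypical recordings. Step 4 separates parents from other nearby nodes.

**Theorem 1.** Fix $K,a,s$ and $\eta>0$. There are $\Delta,L,M$, depending only on these constants, with the following property. Uniformly over admissible networks, the expected number of nodes with $\kappa_s(i)\ge a+\eta$ that Algorithm 1 fails to solve is $o(m)$. The running time is $m^{s+O(1)}$.

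**Proof:** See Section 7.5. $\square$

### 4.2 Optimality

A sequence of networks is *hyperfinite* [19] if for every $\delta>0$ there is an $s$ such that each network in the sequence can be cut into parts of at most $s$ nodes by deleting at most $\delta m$ edges. Examples are unions of bounded modules, lattices with edges of bounded range, and bounded-degree planar networks [20]. No homogeneity is assumed: every node may have its own link and every edge its own kernel.

**Theorem 2.** Consider a hyperfinite sequence of admissible networks with $m\to\infty$, and let $0<\eta<a$.

- **(a)** Algorithm 1 can be tuned so that, in expectation, it fails on at most $\eta m+o(m)$ of the nodes with $\kappa(i)\ge a+\eta$.
- **(b)** In expectation, every informed estimator solves only $o(m)$ of the nodes with $\kappa(i)\le a-\eta$.

**Proof:** See Section 7.6. $\square$

This determines the whole learning curve. Suppose the empirical distribution of the $\kappa(i)$ converges to a law $\nu$ on $(0,\infty]$ with no atom at $a$. Then the supremum of the achievable limiting fractions of solved nodes is $\nu((a,\infty])$, with or without knowledge of the model.

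Sparse random networks are generally not hyperfinite, so we treat them separately. Fix an admissible *template* network on $[m_0]$. Its *random lift* has $m=m_0q$ nodes $(i,x)$, where $i\in[m_0]$ is the *type* and $x\in[q]$. Each node inherits the link and self-kernel of its type. For each template edge $j\to i$, draw an independent uniform permutation $\omega_{i,j}$ of $[q]$, and join $(j,\omega_{i,j}(x))\to(i,x)$ with kernel $\gamma_{i,j}$. The lift is admissible with the same $K$.

**Theorem 3.** Fix a type $i$ that has parents, and let $q\to\infty$. Identify the family of a type-$i$ node with $F_i$. For nonempty $S\subseteq\mathrm{Pa}(i)$, the rate $D(\{S,F_i\setminus S\})$ in the lift converges in probability to a constant $I_S$. The shared information of the family converges in probability to
$$\sigma_i=\min_S I_S/|S| .$$
If $a<\sigma_i$, then Algorithm 1, suitably tuned, solves all but $o(q)$ nodes of type $i$ in expectation. If $a>\sigma_i$, then every estimator solves only $o(q)$ of them in expectation, even if it knows the template and all types.

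**Proof:** See Section 7.7. $\square$

## 5 Examples

Both examples are disjoint unions of copies of a fixed linear module. Theorem 2 applies, and $\kappa$ is computed inside the module.

**Example 1 (a weak edge).** Let the module be a single edge $1\to3$ with kernel $\theta e^{-t}$. Then $\kappa(3)=I(1\to3)=O(\theta^2)$, so learning takes time at least of order $\theta^{-2}\log m$.

Now add a path $1\to2\to3$ with fixed kernels. We still have $I(1\to3)=O(\theta^2)$. However, every nontrivial partition of $\{1,2,3\}$ cuts an edge of the path. By (2) and Proposition 1, $\kappa(3)\ge\iota_0/2$ for some $\iota_0>0$ independent of small $\theta$. So for every small $\theta>0$, almost all copies of the weak edge are recovered by time $3\iota_0^{-1}\log m$. The value of $\theta$ affects only how large $m$ must be.

For weak coupling, $\kappa$ is an explicit graph invariant.

**Proposition 2.** Fix an admissible linear network and multiply its kernels by $\theta$. Put $c_{i,j}=v_j\|\gamma_{i,j}\|_2^2/(2v_i)$. For $i\in B\subseteq U$, as $\theta\to0$,
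$$\mathbb E\,\ell(\lambda_i^U,\lambda_i^B)=\theta^2\sum_{j\in U\setminus B}c_{i,j}+o(\theta^2).$$

**Proof:** See Section 7.8. $\square$

Thus $D(\mathcal P)/\theta^2$ tends to the total capacity $c_{i,j}$ of the cut edges. By the Tutte–Nash-Williams theorem, $\mathrm{SI}(U)/\theta^2$ tends to the fractional spanning-tree packing number of $U$. The same quantity appears in the pairwise independent model of [21].

**Example 2 (dense modules).** Let the module be a complete directed graph on $b$ nodes with all $c_{i,j}=c$. Each edge has directed information $(c+o(1))\theta^2$. A partition into $p$ blocks cuts at least $(p-1)b$ directed edges, with equality for singletons. Hence $\kappa=(bc+o(1))\theta^2$. The module is learned $b$ times faster than an isolated edge with the same kernel.

## 6 Conclusion and Future Work

The directed information of an edge decides whether the edge exists. The directed information across partitions decides when it can be learned. For hyperfinite networks and random lifts, the resulting threshold is exact and is attained without fitting a Hawkes model.

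Algorithm 1 establishes this limit but is not practical, since its exponent and constants are large. It is open whether the threshold can be reached in nearly quadratic time, and this is where a parametric model may still help. It is also open to find the threshold for networks that mix short cycles with random long-range edges. Theorem 1 applies to them, but we have no matching converse.

## 7 Technical Proofs

Constants $C,c>0$ depend only on $K$. We write $\varepsilon_\Delta$ for any nonnegative quantity that depends only on $K$ and $\Delta$ and tends to $0$ with $\Delta$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $m\to\infty$ with the other constants fixed, and are uniform over admissible networks.

We take $T$ to be a multiple of $L$. Rounding down for the algorithm and up for the converses changes $(\log m)/T$ by $o(1)$.

### 7.1 Moments and Local Copies

**Lemma 2.** We have $\|\lambda_j(0)\|_4\le C$. For deterministic $f$,
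$$\Big\|\int f\,dN_j\Big\|_4\le C\,(\|f\|_1+\|f\|_2+\|f\|_4).\tag{6}$$

*Proof.* The network is dominated by the stable linear process with baselines $K$ and kernels $|\gamma_{i,j}|$. That process has finite moments by its cluster representation [22]. So $\mu=\max_j\|\lambda_j(0)\|_4/w_j$ is finite, and $\mu\ge K^{-2}$.

The Burkholder–Rosenthal inequality bounds the fourth moment of $\int f\,(dN_j-\lambda_jdt)$ by $C\,\mathbb E(\int f^2\lambda_j)^2+C\,\mathbb E\int f^4\lambda_j$. Hence
$$\Big\|\int f\,dN_j\Big\|_4\le\|f\|_1w_j\mu+C\sqrt\mu\,(\|f\|_2+\|f\|_4).$$
Applying this to the kernels gives $\mu\le K+(1-1/K)\mu+C\sqrt\mu$. Therefore $\mu\le C$, and (6) follows. $\square$

We will often use the interpolation inequality $\|\xi\|_2\le\|\xi\|_1^{1/3}\|\xi\|_4^{2/3}$.

Let $\lfloor u\rfloor$ be the left end of the bin containing $u$. On a bin $(t_0,t_0+\Delta]$, define the *binned intensity*
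$$\lambda_i^\Delta=\varphi_i\Big(\sum_j\int\gamma_{i,j}(t_0-\lfloor u\rfloor)\,dN_j(u)\Big).$$
It depends only on the counts in earlier bins. For $t\in[t_0,t_0+\Delta]$, the function $u\mapsto\gamma_{i,j}(t-u)-\gamma_{i,j}(t_0-\lfloor u\rfloor)$ is bounded by $2K$ and has $L^1$ norm at most $2K\Delta$. So (6) gives
$$\|\lambda_i(t)-\lambda_i^\Delta\|_4\le C\Delta^{1/4}.\tag{7}$$
If $Y$ is the count of $N_j$ in this bin, (6) also gives
$$\mathbb E(Y-1)_+\le\mathbb E\,Y(Y-1)=2\,\mathbb E\int_{t_0}^{t_0+\Delta}N_j((t_0,t))\,\lambda_j(t)\,dt\le C\Delta^{5/4}.\tag{8}$$

A *local copy* of node $j$ is defined as follows. Keep only the nodes within distance $r$ of $j$, start them from an empty history, and drive them with the original noise. Let $\lambda_j^\circ$ be the resulting intensity of $j$. The events of $j$ and of its copy then differ at mean rate $\mathbb E|\lambda_j-\lambda_j^\circ|$.

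**Lemma 3.** For a copy started at time $0$, we have $\mathbb E|\lambda_j(t)-\lambda_j^\circ(t)|\le C$. For every $\varepsilon>0$ there are $r$ and $R$, depending only on $K$ and $\varepsilon$, such that this quantity is at most $\varepsilon$ for $t>R$.

*Proof.* Set $\lambda_k^\circ=0$ outside the ball and before the start, and put $\delta_k(t)=\mathbb E|\lambda_k(t)-\lambda_k^\circ(t)|/w_k$. Both processes are dominated by the linear one above, whose mean rates are at most $K^3$. So $\delta_k\le C$. Inside the ball and for $t>0$,
$$w_k\delta_k(t)\le\sum_l\int|\gamma_{k,l}(u)|\,w_l\,\delta_l(t-u)\,du .$$
Fix $x>0$. Let $\delta^{(p)}$ be the supremum of $\delta_k(t)$ over $t>px$ and over $k$ within distance $r-p$ of $j$. Splitting the integral at $x$ gives $\delta^{(p)}\le(1-1/K)\delta^{(p-1)}+Cx^{-1/K}$. Hence $\delta^{(r)}\le C(1-1/K)^r+Cx^{-1/K}$. Take $r$ and $x$ large, and $R=rx$. $\square$

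### 7.2 Proof of Proposition 1

Choose $R=R(K)$ with $\int_0^R|\gamma_{i,j}|\ge1/(2K)$. Put $\Phi(N)=|\lambda_i(0)-\lambda_i^{[m]\setminus\{j\}}|$, and let $x$ be the argument of $\varphi_i$ at time $0$.

Let $N^u$ be $N$ with an extra event of $j$ at time $u\in(-R,0)$. This insertion does not change $\lambda_i^{[m]\setminus\{j\}}$. By Assumption 1(d),
$$\Phi(N)+\Phi(N^u)\ge e^{-K(1+K+2|x|)}\,|\gamma_{i,j}(-u)|.\tag{9}$$

Given the past before $-R$, the process on $(-R,0)$ has density
$$\mathcal L=\exp\sum_k\Big(\int\log\lambda_k\,dN_k-\int(\lambda_k-1)\,dt\Big)$$
with respect to unit Poisson processes. Mecke's formula [23] gives
$$\int_{-R}^0\mathbb E\Big[\Phi(N^u)\frac{\mathcal L(N^u)}{\mathcal L(N)}\Big]du=\mathbb E\big[N_j((-R,0))\,\Phi(N)\big].$$
Each $\log\varphi_k$ is $K$-Lipschitz. Therefore $\mathcal L(N^u)/\mathcal L(N)\ge e^{-\xi(u)}$, where
$$\xi(u)=\log K+\sum_k\Big(\|\gamma_{k,j}\|_1+K\int_u^0|\gamma_{k,j}(t-u)|\,dN_k(t)\Big)\ge0 .$$
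At most $K+1$ terms of the sum are nonzero, so $\mathbb E\xi(u)\le C$. Also $\mathbb E|x|\le C$.

Multiply (9) by $e^{-\xi(u)}$, take expectations and integrate over $u$. By Jensen's inequality,
$$c\le R\,\mathbb E\Phi+\mathbb E\big[N_j((-R,0))\,\Phi\big]\le C\|\Phi\|_2 .$$
This is the second claim. Since $\|\Phi\|_4\le C$, interpolation gives $\mathbb E\Phi\ge c$. The lower bound on $\ell$ and Cauchy–Schwarz then give $I(j\to i)\ge(\mathbb E\Phi)^2/(4\,\mathbb E\lambda_i(0))\ge c$. $\square$

### 7.3 Proof of Lemma 1

(a) This follows from (4) and data processing.

(b) For each such node, $\lambda_i^U=\lambda_i(0)$, and the block of $i$ misses a parent $j$. By (1), its term in (2) is at least $I(j\to i)$. All other terms are nonnegative.

(c) Take $\mathcal R$ maximizing $b|\mathcal R|-D(\mathcal R)$. Comparison with the one-block partition gives the inequality. If a block had $\mathrm{SI}<b$, refining it would increase the objective, by (a).

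(d) Let $\mathcal P$ partition $U\cup U'$, and suppose $p$ of its blocks meet $U$. By restriction to $U$, these blocks form a partition with $D\ge b(p-1)$. Merge them. Each of the resulting $|\mathcal P|-p+1$ blocks meets $U'$, so the merged partition has $D\ge b(|\mathcal P|-p)$. Adding the two bounds, by (a), gives $D(\mathcal P)\ge b(|\mathcal P|-1)$. $\square$

### 7.4 Reduction to Independent Windows

Restart the local copy of each node at the beginning of every window, and let $X_j^\circ$ be its array of bits. By Lemma 3, for each $\Delta$ we can fix $r\ge1$ and a multiple $L\ge1/\Delta$ of $\Delta$ with the following property: $X_j$ and $X_j^\circ$ differ in an expected fraction at most $\Delta^2$ of the bins.

The windows of $X^\circ$ are i.i.d. Call two nodes *close* if their distance is at most $2r$. The *pieces* of a set are its connected components under this relation. The arrays $X^\circ$ of different pieces use disjoint noise, so they are independent.

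Let $H^\circ(B)$ be the entropy of one window of $X_B^\circ$. Define $D^\circ$ by (5) with $H^\circ$ in place of $\widehat H$, and $\widehat D^\circ$ by (5) with $X^\circ$ in place of $X$.

Let $Y_j$ be the array of bin counts of $N_j$ on $(0,T]$. Let $J_T(U)$ be the conditional relative entropy, given $Y_U$, of the event times of $N_U$ with respect to independent uniform positions in their bins.

**Lemma 4.** For every $U$, of any size:

- **(a)** $H(Y_j-X_j^\circ)\le\varepsilon_\Delta T$. This remains true if the node or the network is random and independent of the noise.
- **(b)** $J_T(U)\le\varepsilon_\Delta|U|T$.
- **(c)** $|D(\mathcal P)-D^\circ(\mathcal P)|\le\varepsilon_\Delta|U|$ for every partition $\mathcal P$ of $U$.
- **(d)** $\mathbb E\,\ell(\lambda_i^U,\lambda_i^{U,L})\le\varepsilon_\Delta|U|$ for $i\in U$.

*Proof.* (a) An integer variable with mean absolute value $y$ has entropy at most $y\log2+(1+y)\log(1+y)-y\log y$. This bound is increasing and concave in $y$. By (8), the average of $y$ over the $T/\Delta$ entries of $Y_j-X_j^\circ$ is at most $C\Delta^{5/4}$. Sum the bound over the entries.

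(b) Define a law $P^*$ by replacing $\lambda_k$ with $\lambda_k^\Delta$ after time $0$, for every $k$ that lies in $U$ or is a child of a node of $U$. Given the past before $0$, the likelihood under $P^*$ depends on $N_U$ only through $Y_U$. So under $P^*$ the positions are uniform given $Y_U$. By data processing, the likelihood formula and (7),
$$J_T(U)\le\mathrm{KL}(P\,\|\,P^*)=\sum_{k\text{ modified}}\int_0^T\mathbb E\,\ell(\lambda_k,\lambda_k^\Delta)\,dt\le C\Delta^{1/2}|U|T .$$

(c) The chain rule and stationarity give $R_T(U)=J_T(U)-H(Y_U)+T\sum_{j\in U}\chi_j$. Here $\chi_j\Delta$ is the cross-entropy of one bin count of $N_j$ against the Poisson law of mean $\Delta$. By (a) and (b), for every multiple $T$ of $L$,
$$\Big|\frac{R_T(U)}T+\frac{H^\circ(U)}L-\sum_{j\in U}\chi_j\Big|\le\varepsilon_\Delta|U|.\tag{10}$$
Insert this in (4). The $\chi_j$ cancel.

(d) The integrands in (3) are nondecreasing in $t$. Comparing (10) at $T=L$ with its limit as $T\to\infty$ gives
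$$\sum_{i\in U}\big(\mathbb E\ell(\lambda_i^U,1)-\mathbb E\ell(\lambda_i^{U,L},1)\big)\le\varepsilon_\Delta|U| .$$
Now apply (1). $\square$

**Lemma 5.** Fix $\Delta$ and $s$, and let $|U|\le s$.

- **(a)** Consider a $[0,1]$-valued function of one window of $(X_U,X_U^\circ)$. Its average over the $n$ windows has variance $o(1)$.
- **(b)** If $\mathcal P$ is the partition of $U$ into pieces, then $\mathbb P(\widehat D^\circ(\mathcal P)\ge y)\le e^{-Ty+o(T)}$.
- **(c)** There are $O(m^p)$ sets of size at most $s$ with $p$ pieces, and $O(m^{p-1})$ of them contain a given node.

*Proof.* (a) Apply Lemma 3 with an arbitrary $\varepsilon$, obtaining $r'$ and $R'$. In each window, replace $X_U$ by the bits of local copies of radius $r'$ started $R'$ earlier. Each term changes with probability at most $sL\varepsilon$. The new terms are independent once their windows are more than $R'$ apart. Let $n\to\infty$ and then $\varepsilon\to0$.

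(b) We use the method of types [24]. There are $e^{o(T)}$ possible empirical distributions. Each has probability at most $e^{-nk}$, where $k$ is its relative entropy with respect to the true law of a window. That law is a product over the pieces, so $k\ge L\widehat D^\circ(\mathcal P)$.

(c) Degrees are bounded, and a piece has diameter at most $2rs$. $\square$

The converses need one more notion. Given $Q\subseteq[m]$ with $|Q|\le s$, call an injection $f:Q\to[m]$ *plausible* if
$$\widehat D^\circ(f(\mathcal R))\ge D^\circ(\mathcal R)-\Delta\quad\text{for all partitions }\mathcal R\text{ of }Q .$$
Let $\mathcal R_f$ be the partition of $Q$ formed by the preimages of the pieces of $f(Q)$. Put
$$\mathrm{val}(\mathcal R)=a|\mathcal R|-D(\mathcal R).$$

**Lemma 6.** With probability $1-o(1)$, the identity is plausible, and for every $\mathcal R$,
$$\#\{\text{plausible }f:\mathcal R_f=\mathcal R\}\le\exp\big(T(\mathrm{val}(\mathcal R)+\varepsilon_\Delta|Q|)\big).$$
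If $f$ is required to fix a given node of $Q$, the same holds with $\mathrm{val}(\mathcal R)-a$ in place of $\mathrm{val}(\mathcal R)$.

*Proof.* The first claim is the law of large numbers on a fixed finite alphabet. By Lemma 5(b,c), the expected count is at most $m^{|\mathcal R|}e^{-T(D^\circ(\mathcal R)-\Delta)+o(T)}$, with one factor of $m$ fewer if a node is fixed. Now use $m=e^{aT}$, Lemma 4(c), and Markov's inequality with the factor $e^{\Delta T}$. $\square$

### 7.5 Proof of Theorem 1

Call $j$ *clean* if $X_j$ and $X_j^\circ$ differ in at most a fraction $2\Delta^2$ of the bins. By Lemma 5(a), each node is clean with probability $1-o(1)$.

The empirical entropies of $X_B$ and $X_B^\circ$ differ by at most the empirical entropy of their bitwise difference. For clean nodes this is at most $|B|(L/\Delta)h_2(2\Delta^2)$, where $h_2$ is the binary entropy. So if all nodes of $U$ are clean,
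$$|\widehat D(\mathcal P)-\widehat D^\circ(\mathcal P)|\le\varepsilon_\Delta|U|.\tag{11}$$
Choose $\Delta$ so small that $s\varepsilon_\Delta\le\eta/8$ in both (11) and Lemma 4(c). Let $M$ bound the number of one-piece sets of size at most $s$ that contain a given node.

*False sets.* Suppose a set of clean nodes with $p\ge2$ pieces is kept in Step 1. Then its partition into pieces has $\widehat D^\circ\ge(p-1)(a+\eta/4)$. By Lemma 5(b,c), the expected number of such sets is at most
$$\sum_{p=2}^s m^pe^{-T(p-1)(a+\eta/4)+o(T)}=o(m).$$
Call a node *bad* if it is not clean or lies in such a set. The expected number of bad nodes is $o(m)$. Every kept set without a bad node has one piece.

*Pruning.* Each draw in Step 2 is made from more than $2M$ sets, and at most $M$ of these avoid the bad nodes. So, given the data and the earlier draws, it contains a bad node with probability at least $1/2$. The drawn sets are disjoint. Their expected number is therefore at most twice the expected number of bad nodes, which is $o(m)$.

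After Step 2, each bad node lies in at most $2M$ kept sets. Hence, for all but $o(m)$ nodes $i$ in expectation, $A_i$ lies in the ball of radius $2rs$ around $i$.

*True sets.* Let $i$ have parents and satisfy $\kappa_s(i)\ge a+\eta$. Fix a set $U_i$ attaining $\kappa_s(i)$. It has one piece, since otherwise its pieces would have $D^\circ=0$ and hence $D\le\eta/8$. It follows that each node belongs to $O(1)$ of the sets $U_i$.

By Lemma 4(c), (11) and the law of large numbers, Step 1 keeps $U_i$ with probability $1-o(1)$. Step 2 discards it only if it meets a drawn set. So $F_i\subseteq A_i$ for all but $o(m)$ of these nodes in expectation. For a node without parents this inclusion is automatic.

*Parents.* Shift time so that the last bin of a window is $(0,\Delta]$. Let $Y$ be the count of $N_i$ in it and $\mathcal F$ the full past. Put $\rho=\mathbb P(Y\ge1\mid\mathcal F)$.

By (7), $\mathbb E[Y\mid\mathcal F]/\Delta$ is within $C\Delta^{1/4}$ of $\lambda_i(0)$ in $L^4$. Its excess over $\rho/\Delta$ is small in $L^1$ by (8), and it is bounded in $L^4$. Hence $\|\rho/\Delta-\lambda_i(0)\|_2\le\varepsilon_\Delta$.

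Let $d(S)$ be the $L^2$ distance from $\lambda_i(0)$ to the functions of the earlier bits of $X_S$ in the window. By orthogonality,
$$\Big|\frac{V(i\mid S)-\mathbb E\rho(1-\rho)}{\Delta^2}-d(S)^2\Big|\le\varepsilon_\Delta .$$
If $S$ misses a parent, then $d(S)^2\ge\iota$ by Proposition 1.

If $S\supseteq F_i$, then $d(S)\le\varepsilon_\Delta$. To see this, approximate $\lambda_i(0)$ in three steps:

- Replace it by $\lambda_i^\Delta$, using (7).
- Drop the events before the window, using (6) and $L\ge1/\Delta$.
- Replace counts by bits. By (8) this changes the value by at most $C\Delta^{1/4}$ in $L^1$, and the change is bounded in $L^4$.

None of these errors depends on $|S|$. So we may also take $\Delta$ small enough that the following holds for every $S\supseteq F_i$ and $j\in S\setminus\{i\}$. The difference $V(i\mid S\setminus\{j\})-V(i\mid S)$ exceeds $3\iota\Delta^2/4$ if $j$ is a parent, and is below $\iota\Delta^2/4$ otherwise.

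Finally, $V$ is a uniformly continuous function of a law on a finite alphabet. By Lemma 5(a), $\widehat V-V\to0$ in probability, simultaneously for the $O(1)$ subsets of the ball of radius $2rs$. So Step 4 is correct at all but $o(m)$ of the nodes in question.

Step 1 examines $O(m^s)$ sets, and Step 2 has at most $m$ rounds. This gives the running time. $\square$

### 7.6 Proof of Theorem 2

Fix a small $\Delta$, used only in the analysis, with its $r$ and $L$. By hyperfiniteness there are $s$ and a partition $\mathcal Q$ of $[m]$ into *tiles* of at most $s$ nodes such that at most $\Delta^2m$ nodes are *outer*. A node is outer if its ball of radius $r$ leaves its tile, and *inner* otherwise.

The family of an inner node lies in its tile. The arrays $X^\circ$ of the inner nodes of different tiles are independent. Hence, for every $U$,
$$D^\circ(\mathcal Q|_U)\le\frac{\log2}{\Delta}\,\#\{\text{outer nodes in }U\}.\tag{12}$$

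**Part (a).** Call the maximal sets with $\mathrm{SI}\ge a+\eta$ *clusters*. They are disjoint by Lemma 1(d). Each node with $\kappa(i)\ge a+\eta$ has its family inside a cluster.

Put $b=a+\eta/2$. For each cluster $U$ and each tile $Q$ meeting it, let $\mathcal R_{U,Q}$ be the partition of $U\cap Q$ given by Lemma 1(c). Put $k_U=\sum_Q(|\mathcal R_{U,Q}|-1)$. Together these partitions divide $U$ into at least $k_U+1$ blocks. By Lemma 1(a),
$$(a+\eta)k_U\le D(\mathcal Q|_U)+\sum_QD(\mathcal R_{U,Q})\le D(\mathcal Q|_U)+bk_U .$$
Sum over the clusters. By (12) and Lemma 4(c), $\sum_Uk_U\le\varepsilon_\Delta m/\eta$.

By Lemma 1(b), at most $b\varepsilon_\Delta m/(\eta\iota)$ nodes have a family that lies in some $U\cap Q$ and is split by $\mathcal R_{U,Q}$. Every other inner node with $\kappa(i)\ge a+\eta$ has its family inside one block, so $\kappa_s(i)\ge b$. For small $\Delta$ there are at most $\eta m$ exceptions in total. Apply Theorem 1 with this $s$ and with $\eta/2$.

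**Part (b).** We bound the conditional entropy of $\pi$ from below and from above. The two bounds are compatible only if few nodes with small $\kappa$ are solved.

We may assume that the estimator is deterministic. Let $\mathcal N$, $\mathcal Y$ and $\mathcal X$ be the relabeled versions of $N$, $Y$ and $X^\circ$. For each tile $Q$, let $e_Q$ be the maximum of $\mathrm{val}$ over the partitions of $Q$, attained at $\mathcal P_Q$. Put $\mathcal P=\bigcup_Q\mathcal P_Q$.

*Lower bound.* By the chain rule and Lemma 4(a,b),
$$I(\pi;\mathcal N,\mathcal X)\le I(\pi;\mathcal X)+H(\mathcal Y\mid\mathcal X)+J_T([m])+H(\mathcal X\mid\mathcal Y)\le I(\pi;\mathcal X)+\varepsilon_\Delta mT .$$

To bound $H(\mathcal X)$, first describe the unordered partition $\pi(\mathcal P)$ of the labels. If $\mathcal P$ has $b_k$ blocks of size $k$, the number of possibilities is at most
$$\frac{m!}{\prod_{k\le s}b_k!}\le\frac{m!\,s^m}{|\mathcal P|!}\le m!\,m^{-|\mathcal P|}e^{O(m)} .$$
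Then encode the array of each block of labels by its empirical distribution and its index within that type class. This code does not need to know which block of $\mathcal P$ it is encoding. For the block $\pi(B)$, its expected length is at most $nH^\circ(B)+o(T)$.

Since $H(\mathcal X\mid\pi)=nH^\circ([m])$, we obtain
$$I(\pi;\mathcal X)\le\log m!-|\mathcal P|\log m+TD^\circ(\mathcal P)+o(mT).$$
Also $D^\circ(\mathcal P)=D^\circ(\mathcal Q)+\sum_QD^\circ(\mathcal P_Q)$. By (12) and Lemma 4(c),
$$H(\pi\mid\mathcal N,\mathcal X)\ge T\sum_Qe_Q-(\varepsilon_\Delta+o(1))mT.\tag{13}$$

*Keeping a family together lowers the value.* Let $W$ be the random set of solved inner nodes with $\kappa(i)\le a-\eta$. We claim that if a partition $\mathcal R$ of $Q$ splits no $F_i$ with $i\in W\cap Q$, then
$$\mathrm{val}(\mathcal R)\le e_Q-\frac{\eta\iota}{2a}\,|W\cap Q|.\tag{14}$$
Refine each block $B$ of $\mathcal R$ by the partition $\mathcal R_B$ of Lemma 1(c), with $b=a-\eta/2$. The new blocks have $\mathrm{SI}>a-\eta$, so all these families are now split. By Lemma 1(a,b), the value has increased by
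$$\sum_B\big(a(|\mathcal R_B|-1)-D(\mathcal R_B)\big)\ge\Big(\frac ab-1\Big)\sum_BD(\mathcal R_B)\ge\frac{\eta\iota}{2a}\,|W\cap Q| .$$
The new value is at most $e_Q$, which proves (14).

*Upper bound.* Call a tile *typical* if the event of Lemma 6 holds for it. Reveal $W$, $\pi(W)$ and the set of typical tiles. This costs at most $3m\log2$ in entropy.

For a typical tile $Q$, list the maps $\pi\circ f$ from $Q$ to the labels such that:

- $f$ is plausible;
- for each $i\in W\cap Q$, the label $\pi(f(i))$ lies in $\pi(W)$, and the estimator's output at that label is $\pi(f(\mathrm{Pa}(i)))$.

This list can be computed from $\mathcal N$, $\mathcal X$ and the revealed information, without knowing $\pi$. It contains $\pi|_Q$.

The estimator is correct at every label of $\pi(W)$. So each listed $f$ satisfies $f(F_i)=F_{f(i)}$ for $i\in W\cap Q$. A family contained in $f(Q)$ lies in a single piece, so $\mathcal R_f$ splits none of these $F_i$. By Lemma 6 and (14), the logarithm of the length of the list is at most
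$$T\Big(e_Q-\frac{\eta\iota}{2a}|W\cap Q|+\varepsilon_\Delta|Q|\Big)+O(1).$$
For an atypical tile, describe $\pi|_Q$ directly at cost $O(T)$. The expected number of such tiles is $o(m)$. Therefore
$$H(\pi\mid\mathcal N,\mathcal X)\le T\sum_Qe_Q-T\,\frac{\eta\iota}{2a}\,\mathbb E|W|+(\varepsilon_\Delta+o(1))mT.\tag{15}$$

Comparing (13) and (15) gives $\mathbb E|W|\le\frac a{\eta\iota}(\varepsilon_\Delta+o(1))m$. There are at most $\Delta^2m$ outer nodes. Let $m\to\infty$ and then $\Delta\to0$. $\square$

### 7.7 Proof of Theorem 3

Constants may now depend on the template. Call a node *tree-like to radius $R$* if its ball of radius $R$ has no undirected cycle, counting a pair of opposite edges as a cycle. For fixed $R$, a given node is tree-like with probability $1-o(1)$. All such balls around nodes of one type are isomorphic.

*The limits.* At the type-$i$ nodes that are tree-like to radius $r+1$, the value $D^\circ(\mathcal R)$ of a partition of the family is one and the same number. Lemma 4(c) holds for every $\Delta$. So $D(\mathcal R)$ converges in probability to a constant $D^*(\mathcal R)$, and it is within $\varepsilon_\Delta$ of that constant at these nodes.

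At such a node, the local copies of different parents have disjoint sets of ancestors. Hence $D^*$ vanishes on partitions of sets of parents.

Let $S$ be the set of parents outside the block of $i$ in $\mathcal R$. By Lemma 1(a), $D^*(\mathcal R)=I_S$, where $I_\emptyset=0$. Also $|\mathcal R|-1\le|S|$, with equality when $S$ is divided into singletons. This gives the formula for $\sigma_i$. If $a<\sigma_i$, Theorem 1 applies with $s=K+1$.

Now suppose $a>\sigma_i$. Then
$$e_*:=\max_{\mathcal R}\big(a(|\mathcal R|-1)-D^*(\mathcal R)\big)=\max_S\,(a|S|-I_S)>0 .$$
Fix a maximizing $S$, and put $B=F_i\setminus S$.

*A common predictor.* Take a type-$i$ node in some lift that is tree-like to a large radius $R'$. Let $g=\min(\lambda_i^{B,L},1/\Delta)$ at this node. We view $g$ as a function of the last $L$ time units of $N_B$, with values in $[1/K,1/\Delta]$. By (1), (2) and Lemmas 2 and 4(d),
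$$\mathbb E\,\ell(\lambda_i(0),g)\le I_S+\varepsilon_\Delta .\tag{16}$$

Consider any other type-$i$ node, in any lift, that is tree-like to radius $R'$. Drive the two isomorphic balls with the same noise. By Lemma 3, as $R'\to\infty$, the two windows agree with probability tending to one and the two intensities become close in $L^1$. The intensities are bounded in $L^4$ and the range of $g$ is fixed. So for $R'$ large, the same $g$ satisfies (16) at every such node, after adding $\Delta$ to the error. At the remaining nodes its expected loss is $O(1)$.

*Lower bound.* Condition on all permutations except $\omega_S=(\omega_{i,j})_{j\in S}$. Define a reference law on $(0,T]$ as follows. Type-$i$ nodes have intensity $1$ until time $L$ and intensity $g$ afterwards. All other nodes follow their true rule, ignoring events before time $0$. This law does not depend on $\omega_S$.

By (6), ignoring the early events costs $o(T)$ per node in relative entropy. The likelihood formula and (16) then bound the conditional mutual information between $\omega_S$ and $N$ by $qT(I_S+\varepsilon_\Delta+o(1))$. By Lemma 4(a), revealing $X^\circ$ adds at most $\varepsilon_\Delta qT$. Writing $\omega=(\omega_{i,j})_{j\in\mathrm{Pa}(i)}$, we get
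$$H(\omega\mid N,X^\circ)\ge|S|\log q!-qT(I_S+\varepsilon_\Delta+o(1))=qT(e_*-\varepsilon_\Delta-o(1)).$$

*Upper bound.* For each type-$i$ node, reveal whether it is solved. Reveal also whether it is tree-like to radius $r+1$ and satisfies the event of Lemma 6, with $Q$ its family and the node itself fixed. This costs $O(q)$.

The parents of a solved node need no further description. For an unsolved node with these two properties, the plausible injections can be computed from $X^\circ$, because their reference values $D^\circ$ do not depend on the lift. They include the true family and number at most $O(e^{T(e_*+\varepsilon_\Delta)})$. The other nodes number $o(q)$ in expectation and cost $O(T)$ each.

If $p$ is the expected fraction of solved type-$i$ nodes, it follows that
$$H(\omega\mid N,X^\circ)\le qT\big((1-p)e_*+\varepsilon_\Delta+o(1)\big).$$
Thus $pe_*\le\varepsilon_\Delta+o(1)$ for every $\Delta$, and $p\to0$. $\square$

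### 7.8 Proof of Proposition 2

Here $o(\cdot)$ and $O(\cdot)$ refer to $\theta\to0$. Write $\lambda_i(0)=v_i+\theta\sum_jx_j$, where $x_j=\int\gamma_{i,j}(-u)\,dN_j(u)$. By Lemma 2, the $x_j$ are bounded in $L^4$.

Let $y_j$ be the same integral over the points of $Z_j$ below level $v_j$. The $y_j$ are independent, with variances $v_j\|\gamma_{i,j}\|_2^2$. Since $\mathbb E|x_j-y_j|=O(\theta)$, interpolation gives $x_j\to y_j$ in $L^2$.

We claim that for $j\notin B$, the conditional expectation of $x_j$ given the past of $N_B$ tends to $\mathbb Ey_j$ in $L^2$. It suffices to prove the corresponding statement for the part $y$ of $y_j$ that comes from a fixed interval $(-R,0)$.

Resample $Z_j$ on this interval, obtaining $y'$ and $N'$. Until the first discrepancy at a node other than $j$, the intensities of the other nodes differ only through the kernels $\theta\gamma_{k,j}$. So the pasts of $N_B$ and $N_B'$ differ with probability $O(\theta)$. Let $g(N_B)$ be the conditional expectation of $y$. Since $y'$ is independent of $N$, exchangeability and Hölder's inequality give
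$$\operatorname{Var}g(N_B)=\tfrac12\,\mathbb E\big[(y-y')(g(N_B)-g(N_B'))\big]=O(\theta^{1/2}).$$
This proves the claim.

Applying the claim to both $B$ and $U$ gives
$$\frac{\lambda_i^U-\lambda_i^B}{\theta}\longrightarrow\sum_{j\in U\setminus B}(y_j-\mathbb Ey_j)\quad\text{in }L^2 .$$
For $x,y\ge v_i$ we have $\ell(x,y)=(x-y)^2/(2y)+O(|x-y|^3)$. Also $\lambda_i^B\to v_i$ in probability. The $L^4$ bounds allow us to take expectations, and the proposition follows. $\square$
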